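# The Price of Constant Velocity in Energy-Time Optimal Control of Wheeled Mobile Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a unicycle robot in an obstacle-free plane can lose, in weighted energy-time cost, by holding its linear velocity at the best constant value. With a free terminal orientation, the cost grows by a factor of less than $\sqrt{3/4+4/\pi^2}=1.0748\ldots$ whenever the unconstrained optimal maneuver does not back up. Against the best forward-only maneuver, the factor is less than $\sqrt3$ for every target. Against maneuvers that may back up, the ratio is unbounded, but the difference of the costs is bounded in terms of the bending energy of Euler's figure-eight elastica. Prescribing the terminal orientation replaces $\sqrt3$ by $2$ and doubles the bound on the difference. All five constants are shown to be the best possible.

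## 1. Introduction

A wheeled mobile robot is often planned with a single cruise velocity, which leaves steering as the only input. This simplifies the controller, but it prevents the robot from slowing down in a turn or backing out of a poor initial pose. It is natural to ask how much of the optimal performance is given up.

Kim and Singh [1] minimized a weighted sum of maneuver time and control energy, first with unconstrained velocities and then with a constant linear velocity chosen by the optimization. They solved the necessary conditions of both problems with Jacobi elliptic functions and noted that the solutions agree for a target straight ahead. As in their earlier work [2], they found that the unconstrained robot sometimes starts by backing up. They did not bound the gap between the two optimal costs.

Maclean and Biggs [3] treated variable and unit velocity maneuvers as sub-Riemannian and elastic curves on $SE(2)$. Sachkov [4] obtained the optimal synthesis for the sub-Riemannian problem. Boscain et al. [5] studied its minimizers without cusps, and Duits et al. [6] studied the variant without a reverse gear. The closest question to ours is that of Kim and Cheong [7], who found the largest excess of the length of a Dubins path over the Euclidean distance. We know of no earlier sharp comparison of the constant and variable velocity costs.

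The contributions of this work are four results, in which every constant is sharp:

1. With a free terminal orientation, constant velocity adds less than $7.49\%$ to the cost whenever the unconstrained optimum does not back up (Equation 12).
2. With a free terminal orientation, it costs less than $\sqrt3$ times the best forward-only maneuver (Equation 14).
3. With a free terminal orientation and a cruise velocity of either sign, it adds less than $2.6509\ldots$ to the normalized cost (Equation 18).
4. With a prescribed terminal orientation, the constants in items 2 and 3 become $2$ and $5.3018\ldots$ (Equations 21 and 22).

The sharpness of the additive constants rests on an inequality of Miura [8].

Section 2 normalizes the cost and constructs constant velocity maneuvers. Section 3 derives the bounds for a free terminal orientation, and Section 4 those for a prescribed one. Two longer calculations are given in the appendices.

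## 2. Problem Formulation

The robot obeys $\dot x=v\cos\theta$, $\dot y=v\sin\theta$, $\dot\theta=\omega$ and starts at $x=y=\theta=0$. Its target is $(x_f,y_f)=(r\cos\alpha,r\sin\alpha)$ with $r>0$. By symmetry we take $0\le\alpha\le\pi$. The terminal orientation is free until Section 4. The cost is

$$J=\int_0^{T_f}\Big((1-\mu)+\frac\mu2(v^2+\omega^2)\Big)dt,\qquad 0<\mu<1,$$

with $T_f$ free. Put $\tau=t/T_f$, $V=T_fv$ and $\Omega=T_f\omega$. The path depends only on $(V,\Omega)$, and minimizing over $T_f$ gives

$$J=\sqrt{2\mu(1-\mu)}\;\|(V,\Omega)\|,\qquad \|(V,\Omega)\|^2=\int_0^1(V^2+\Omega^2)\,d\tau. \tag{1}$$

We call $\|(V,\Omega)\|$ the normalized cost. Its infimum is denoted by

- $D$ over all maneuvers to the target,
- $D_+$ over forward-only maneuvers, meaning $V\ge0$,
- $D_c$ over maneuvers with constant $V$, of either sign.

Ratios of these quantities equal the ratios of the optimal values of $J$, for every $\mu$. By reparameterizing time, $D$ and $D_+$ are also the infima of $\int\sqrt{V^2+\Omega^2}$. Integrals without limits are over $0\le\tau\le1$.

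Every maneuver has $\int V^2\ge r^2$, so

$$\|(V,\Omega)\|^2\ge r^2+\Big(\int|\Omega|\Big)^2. \tag{2}$$

Multiplying $V$ by $\lambda\in(0,1)$ moves the target to $(\lambda r,\alpha)$ and lowers the squared cost by at least $(1-\lambda^2)r^2$. Hence

$$D^2-r^2\ \text{ is nondecreasing in } r \text{ for fixed }\alpha. \tag{3}$$

### 2.1 Constant Velocity Maneuvers

Let $\phi=\theta-\alpha$ be the heading measured from the line joining the start to the target. For a profile $\phi:[0,1]\to[-\pi,\pi]$ with $\phi(0)=-\alpha$, write

$$W=\int\dot\phi^2,\qquad \rho=\int\cos\phi .$$

If $\int\sin\phi=0$ and $\rho>0$, the velocity $V=r/\rho$ reaches the target.

If only $\int\sin\phi\ge0$, replace $\phi$ by $\min(\phi,h)$. The sine integral is nonpositive for $h=0$ and nonnegative for $h=\pi$, so it vanishes for some $h$ in between. This truncation does not increase $W$, does not decrease $\rho$, and preserves nonpositive end values. Therefore

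$$D_c^2\le W+\frac{r^2}{\rho^2}\qquad\text{whenever }\int\sin\phi\ge0\text{ and }\rho>0. \tag{4}$$

The sine condition holds for every concave profile with zero mean. To see this, we may assume $H=\max\phi>0$. The length of $\{\phi>s\}$ is concave in $s<H$, so the values of $\phi$ have a nondecreasing density below $H$. The odd function $\chi(s)=\sin s-s\sin H/H$ is nonnegative on $[0,H]$ and on $[-\pi,-H]$. Pairing $s$ with $-s$ in $(-H,H)$ gives $\int\sin\phi=\int\chi(\phi)\ge0$.

For real $n>1$, the profile

$$\phi_n=\frac\alpha n\Big(1-(n+1)(1-\tau)^n\Big)$$

is concave with zero mean. The case $n=2$ is the linearized minimum effort law of proportional navigation [9]. Since $\int\phi_n^2=\alpha^2/(2n+1)$ and $\cos s\ge1-s^2/2$, Equation 4 gives

$$D_c^2\le W_n+\frac{r^2}{\rho_n^2},\qquad W_n=\frac{(n+1)^2}{2n-1}\alpha^2,\qquad \rho_n=1-\frac{\alpha^2}{4n+2}, \tag{5}$$

provided $\rho_n>0$.

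Now write $n=2+\epsilon$ with $\epsilon>0$, and let $s=\epsilon^2/(3+2\epsilon)$, which takes all positive values. Then $W_n=(3+s)\alpha^2$. Since $\alpha^2<10$,

$$\rho_n^{-2}\le\Big(1+\frac{\alpha^2}{4\epsilon}\Big)^2=1+\frac{\alpha^2(8\epsilon+\alpha^2)}{16\epsilon^2}\le1+\frac{\alpha^2}{4s}.$$

Choosing $s=r/2$ yields, for every target and with $V>0$,

$$\boxed{D_c^2\le r^2+(3+r)\alpha^2.} \tag{6}$$

For a matching lower bound, let $\alpha\to0$ and consider any constant velocity maneuver with $W\le4\alpha^2$. Then $|\phi|\le3\alpha$, and $\int\sin\phi=0$ gives

$$\int\phi=O(\alpha^3). \tag{7}$$

Apply the Cauchy–Schwarz inequality to $\int(1-\tau)\dot\phi=\alpha+\int\phi$. It gives $W\ge3\alpha^2-O(\alpha^4)$. Hence, uniformly in $r$,

$$D_c^2\ge r^2+3\alpha^2-O(\alpha^4). \tag{8}$$

### 2.2 Unconstrained Maneuvers

Let $K$ and $E$ be the complete elliptic integrals with modulus $k$ and parameter $m=k^2$. The function $Y(k)=K-E$ increases from $0$ to $\infty$ on $(0,1)$, and $Y(k)\sim\pi k^2/4$ as $k\to0$.

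The transition between backing and non-backing extremals identified in [1] corresponds to the curve $\Gamma=\{(k,Y(k)):0<k<1\}$. We need this fact for global minimizers. Appendix A shows that, when $y_f>0$, an optimal maneuver has $V\ge0$ throughout if and only if

$$x_f\ge1,\qquad\text{or}\qquad 0<x_f<1\ \text{ and }\ y_f\le Y(x_f). \tag{9}$$

It also shows that

$$D=kK\quad\text{at the point }(k,Y(k)). \tag{10}$$

## 3. Results

### 3.1 Targets Reached without Backing Up

Put $c=\sqrt{3/4+4/\pi^2}$. Consider a point of $\Gamma$ with polar coordinates $(r_0,\alpha)$ and optimal cost $D_0$. Appendix B provides an exponent $n>1$ such that

$$\rho_n\ge\frac1c,\qquad W_n+\frac{r_0^2}{\rho_n^2}<c^2D_0^2. \tag{11}$$

Now take a target $(r,\alpha)$ with $y_f>0$ that satisfies Equation 9. The segment from the origin to the target starts above $\Gamma$, so it meets $\Gamma$ at some $r_0\le r$. Equations 5, 11 and 3 give

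$$D_c^2\le W_n+\frac{r^2}{\rho_n^2}<c^2\big(D_0^2+r^2-r_0^2\big)\le c^2D^2 .$$

For $y_f=0$ we have $D_c=D=r$.

Along $\Gamma$, as $k\to0$, we have $r\sim k$, $\alpha\sim\pi k/4$ and $D\sim\pi k/2$. Equation 8 then gives

$$\liminf\frac{D_c^2}{D^2}\ge\frac{1+3\pi^2/16}{\pi^2/4}=c^2 .$$

We have proved that, **for every target whose unconstrained optimal maneuver does not back up,**

$$\boxed{D_c<\sqrt{\frac34+\frac4{\pi^2}}\;D,\quad\text{and no smaller factor is valid.}} \tag{12}$$

By Equation 9, these targets include the whole half-plane $x_f\ge1$.

### 3.2 Forward-Only Robots

To bound $D_+$ from below, let $r$ and $\alpha\in[0,\pi]$ temporarily denote the current distance and absolute bearing of the target. Before the first arrival, almost everywhere,

$$\dot r=-V\cos\alpha,\qquad \dot\alpha\ge\frac{V\sin\alpha}{r}-|\Omega| .$$

Define

$$f=\begin{cases}r+\dfrac{3\alpha^2}{4r},&\alpha\le 2r/3,\\[4pt] \alpha+\dfrac{2r}3,&\alpha\ge2r/3.\end{cases}$$

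Then $\alpha+2r/3\le f\le\alpha+r$. With $s=\min(1,3\alpha/(2r))$, the partial derivatives are $f_\alpha=s$ and $f_r=1-s^2/3$.

We claim that $f_r\cos\alpha-s\sin\alpha/r\le1-s^2$. For $\alpha\ge\pi/2$ the left side is nonpositive. For $\alpha<\pi/2$ the claim follows from $\sin\alpha/r\ge(2s/3)\cos\alpha$. Thus, for $V\ge0$,

$$-\dot f\le(1-s^2)V+s|\Omega|\le\sqrt{V^2+\Omega^2}.$$

The heading is continuous and $V\ge0$, so the bearing tends to zero at the first arrival. Hence $f$ tends to zero as well, and integration gives

$$D_+\ge\alpha+\frac{2r}3. \tag{13}$$

Since $\alpha<4$, Equations 6 and 13 imply

$$D_c^2\le 3\alpha^2+\alpha^2r+r^2<3\alpha^2+4\alpha r+\tfrac43r^2\le3D_+^2 .$$

Turning in place and then driving straight shows that $D_+\le\alpha+r$. With $r=\alpha^2\to0$, Equation 8 therefore gives $D_c/D_+\to\sqrt3$. **For every target,**

$$\boxed{D_c<\sqrt3\,D_+,\quad\text{and no smaller factor is valid.}} \tag{14}$$

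The constant velocity maneuvers that achieve Equations 12 and 14 move forward.

### 3.3 Robots That May Back Up

In this subsection and in Section 4.2, fix the parameter $m=0.82611\ldots$ for which $K=2E$. Then $K=2.3210\ldots$. Put

$$\varpi=8(2m-1)K^2=28.109\ldots$$

The heading of Euler's figure-eight elastica is $\Theta(u)=2\arcsin(k\,\mathrm{sn}\,u)$. From $\cos\Theta=2\,\mathrm{dn}^2u-1$ and $\Theta'=2k\,\mathrm{cn}\,u$ we obtain

$$\int_0^K\cos\Theta\,du=0,\qquad K\int_0^K\Theta'^2\,du=\frac\varpi4,\qquad \sin\Theta=-2k\frac{d}{du}\mathrm{cn}\,u. \tag{15}$$

We show that

$$D_c<r+\tfrac12\sqrt\varpi. \tag{16}$$

Changing the signs of both controls reflects the target in the $y$ axis, so we may assume $\alpha\le\pi/2$. There are three cases.

- If $\alpha\le1.5$, Equation 6 gives $D_c\le r+\sqrt3\alpha<r+2.6$.
- If $r\ge1$, Equation 6 gives $D_c^2\le r^2+2.47r+7.41<r^2+\sqrt\varpi\,r+\varpi/4$.
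- Otherwise, take $\phi=\Theta(K\tau)-\alpha$. By Equation 15, $W=\varpi/4$, $\int\sin\phi=(2k/K)\cos\alpha\ge0$, and $\rho=(2k/K)\sin\alpha>0.78$. Equation 4 gives $D_c^2\le\varpi/4+1.65r^2$, which implies Equation 16 because $r<1$.

For the converse we use Miura's inequality [8, Proposition 2.6]: an immersed $H^2$ curve of length $L$ and curvature $\kappa$ whose endpoints coincide satisfies $L\int\kappa^2ds\ge\varpi$.

Suppose $\theta(0)=0$ and $\int\cos\theta=0$. The odd extension of $\theta$ to $[-1,1]$ is the heading of such a curve, with $L=2$. Hence

$$\theta(0)=0,\quad\int\cos\theta=0\quad\Longrightarrow\quad\int\dot\theta^2\ge\frac\varpi4. \tag{17}$$

For the lateral target $(0,r)$ it follows that $D_c\ge\sqrt\varpi/2$. On the other hand, $D\to0$ as $r\to0$, by continuity of the sub-Riemannian distance. So $D_c/D$ is unbounded. Combining this with Equation 16 and $D\ge r$, we find that, **for every target,**

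$$\boxed{D_c-D<\tfrac12\sqrt\varpi=2.6509\ldots,\quad\text{and no smaller constant is valid.}} \tag{18}$$

In terms of $J$, the least upper bound of the loss is $\sqrt{\mu(1-\mu)\varpi/2}$.

## 4. Robots with a Prescribed Terminal Orientation

Now require $\theta(1)=\theta_f$ modulo $2\pi$, and denote the three optimal costs by $\bar D$, $\bar D_+$ and $\bar D_c$. Let $\phi_0,\phi_1\in[-\pi,\pi]$ be the initial and terminal headings, measured from the line to the target. Put $S=|\phi_0|+|\phi_1|$.

### 4.1 Forward-Only Robots

Let $g=(1-\tau)(1-3\tau)$ and $0\le\beta\le\pi$. The profile $-\beta g$ runs from $-\beta$ to $0$. It is concave, has zero mean, and has $W=4\beta^2$.

We have $|g|\le1$, and the integrals of $g^2$, $g^4$ and $g^6$ are $2/15$, $2/35$ and $38/1001$. The sixth-degree Taylor bound for the cosine gives

$$\rho\ge\int\cos(\pi g)\ge1-\frac{\pi^2}{15}+\frac{\pi^4}{420}-\frac{19\pi^6}{360360}>\frac12 .$$

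Truncate the profile as in Section 2.1, so that its sine integral vanishes. Using a sign change and a time reversal where needed, join two such profiles. The first runs from $\phi_0$ to $0$ in time $|\phi_0|/S$, and the second from $0$ to $\phi_1$ in time $|\phi_1|/S$. If $S=0$, drive straight. The resulting profile has $W\le4S^2$ and $\rho>1/2$, so

$$\bar D_c<2\sqrt{r^2+S^2}. \tag{19}$$

Next, every forward-only maneuver turns through a total angle of at least $S$. This is immediate if $\phi$ meets $2\pi\mathbb Z$. Otherwise, shift $\phi$ by a multiple of $2\pi$ so that its range is $[l,h]\subset(0,2\pi)$. Since $\int Ve^{i\phi}=r>0$ with $V\ge0$, we must have $h-l>\pi$. If the minimum precedes the maximum, then

$$\int|\Omega|\ge2(h-l)+\phi(0)-\phi(1)>\phi(0)+\big(2\pi-\phi(1)\big)\ge S .$$

The other order is symmetric. Equation 2 now gives

$$\bar D_+\ge\sqrt{r^2+S^2}. \tag{20}$$

For sharpness, take $\theta_f=\alpha$ and $r=\alpha^2\to0$, so that $\bar D_+\le\alpha+r$. A constant velocity maneuver with $W\le4\alpha^2$ has $\phi(1)=0$, and Equation 7 gives $\int(2-3\tau)\dot\phi=2\alpha+O(\alpha^3)$. Since $\int(2-3\tau)^2=1$, we get $\bar D_c\ge2\alpha-O(\alpha^3)$. **For every terminal pose with $r>0$,**

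$$\boxed{\bar D_c<2\bar D_+,\quad\text{and no smaller factor is valid.}} \tag{21}$$

### 4.2 Robots That May Back Up

Exchanging the front and rear of the robot leaves $\bar D$ and $\bar D_c$ unchanged and replaces $S$ by $2\pi-S$. We may therefore assume $S\le\pi$. We prove $\bar D_c<\bar D+\sqrt\varpi$ in three cases.

*Case 1: $r\le3.3$ and $\phi_0\phi_1\le0$.* The angle between the end headings is $S$, so Equation 2 gives $\bar D\ge d:=\sqrt{r^2+S^2}$. Since $d<\sqrt\varpi$, Equation 19 gives $\bar D_c<2d<\bar D+\sqrt\varpi$.

*Case 2: $r\le3.3$ and $\phi_0\phi_1>0$.* By reflection and time reversal of profiles, assume $\phi_0\le\phi_1<0$. Put $\delta=\max(0,|\phi_0|-\pi/2)$, and choose $u_0\in(-K,0]$ with $\Theta(u_0)=-\delta$. The profile

$$\phi=\Theta(u_0+2K\tau)-\frac\pi2$$

rises from $-\pi/2-\delta\le\phi_0$ to a positive maximum, and then falls to $-\pi/2+\delta\le\phi_1$. Equation 15 and periodicity give

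$$W=\varpi,\qquad \int\sin\phi=0,\qquad \rho=\frac{2k}{K}\,\mathrm{cn}\,u_0 .$$

Since $m\,\mathrm{sn}^2u_0=\sin^2(\delta/2)\le1/2$, we have $\rho^2\ge(4m-2)/K^2>0.242$.

Replace $\phi$ by $\max(\phi,\phi_0)$ on the rising part and by $\max(\phi,\phi_1)$ on the falling part. This produces the required end values. It raises values only within $[-\pi/2,0]$, where sine and cosine are increasing, and it does not increase $W$. The argument for Equation 4 then gives

$$\bar D_c^2\le\varpi+4.14r^2<(\sqrt\varpi+r)^2 .$$

*Case 3: $r>3.3$.* We use an arc–line–arc path of Dubins type [10] with radius $R=0.4$. The heading turns monotonically from $\phi_0$ to $\psi$, stays at $\psi$ along the line, and then turns to $\phi_1$. Put $t_i=|\phi_i-\psi|$. The condition transverse to the line is

$$r\sin\psi+R\sum_i\operatorname{sgn}(\phi_i-\psi)(1-\cos t_i)=0 .$$

By continuity it has a root in $(-\pi/2,\pi/2)$, and at this root $\eta:=r|\sin\psi|\le4R=1.6$. With $\xi=r\cos\psi$, the line has length $\xi-R\sum\sin t_i$, which is positive.

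Put $T=\pi+2|\psi|$, so that $T<4.16$. Choose $\beta_i\ge|\phi_i|$ with $\beta_0+\beta_1=\pi$. Then

$$t_i\le\beta_i+|\psi|,\qquad \sum_i\sin(\beta_i+|\psi|)=2\sin\beta_0\cos\psi\ge0 .$$

Since $t-\sin t$ is increasing, the path length satisfies

$$L=\xi+R\sum_i(t_i-\sin t_i)\le\xi+RT .$$

At the constant velocity $V=L$ we have $W=L\sum t_i/R\le LT/R$. Using $\xi|\psi|\le\eta$ and $\xi^2=r^2-\eta^2$,

$$\bar D_c^2\le\xi^2+3.3\,\xi T+1.16\,T^2\le r^2+3.3\pi r+(6.6\eta-\eta^2)+1.16\,T^2 .$$

The right side is at most $r^2+10.37r+28.08<(r+\sqrt\varpi)^2$. Since $\bar D\ge r$, all three cases are complete.

For sharpness, consider parallel parking: the target is $(0,r)$ and $\theta_f=0$. Here $\bar D\to0$ as $r\to0$, and every constant velocity maneuver has $\int\cos\theta=0$.

If $\theta(1)\ne0$, then $W\ge4\pi^2>\varpi$. If $\theta(1)=0$, replace $|\theta|$ by its symmetric decreasing rearrangement. This preserves the cosine integral and does not increase $W$, by the Pólya–Szegő inequality [11]. Applying Equation 17 to the first half, rescaled to $[0,1]$, gives $W\ge\varpi$. **For every terminal pose with $r>0$,**

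$$\boxed{\bar D_c-\bar D<\sqrt\varpi=5.3018\ldots,\quad\text{and no smaller constant is valid.}} \tag{22}$$

## 5. Conclusion

The loss caused by a constant linear velocity has been bounded sharply in five settings. With a free terminal orientation, an optimally chosen cruise velocity comes within $7.49\%$ of the optimum unless the optimal maneuver backs up. For robots without a reverse gear, the worst ratios are $\sqrt3$ for a free and $2$ for a prescribed terminal orientation. For robots with a reverse gear, the worst additive loss is approached by small lateral displacements and is governed by the figure-eight elastica. The sharp counterpart of Equation 12 for a prescribed terminal orientation is not determined here.

## Appendix A: Derivation of Equations 9 and 10

With $\Delta=\sqrt{1-m\sin^2\sigma}$, define

$$a=\int_0^{\pi/2}\frac{\sin^2\sigma}{\Delta}\,d\sigma,\qquad b=\int_0^{\pi/2}\frac{\cos^2\sigma}{\Delta}\,d\sigma .$$

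Then $K=a+b$ and $Y=ma$. The standard differentiation formulas read

$$\frac{dE}{dm}=-\frac a2,\qquad\frac{dY}{dk}=\frac{kE}{1-m},\qquad\frac{d(kK)}{dk}=\frac E{1-m},\qquad\frac{d(ka)}{dk}=\frac b{1-m}. \tag{A.1}$$

The Cauchy–Schwarz inequality gives $a^2\le E\int_0^{\pi/2}\Delta^{-3}\sin^4\sigma\,d\sigma=2E\,da/dm$. Consequently,

$$aE\ \text{ is nondecreasing in } m,\qquad aE\ge\pi^2/8. \tag{A.2}$$

Optimal maneuvers exist. When parameterized so that $v^2+\omega^2=1$, they are smooth normal extremals [4, 5]. Let $t\in[0,D]$ be the time remaining. In the frame of the robot, let $(x,y)$ be the target and $(v,q)$ the position costate. With primes denoting $d/dt$,

$$x'=v-\omega y,\quad y'=\omega x,\quad v'=-\omega q,\quad\omega'=vq,\quad q'=v\omega .$$

At $t=0$ we have $x=y=0$, and transversality gives $\omega=0$. If $q(0)=0$, the path is straight and $y_f=0$. Otherwise, after reflections in the coordinate axes, $v(0)=1$ and $q(0)>0$. Then, for some $0<k<1$,

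$$v=\mathrm{sn}\,u,\qquad\omega=\mathrm{cn}\,u,\qquad q=\frac{\mathrm{dn}\,u}{k},\qquad u=K-\frac tk .$$

Put $I=\int_0^tv^2\,dt$. Differentiation verifies the first two identities below, and the third follows from $v^2+q^2=k^{-2}$:

$$vx+qy=I,\qquad qx-vy=\omega,\qquad x=k^2(vI+q\omega). \tag{A.3}$$

Suppose $x$ vanished at an interior instant. Changing the signs of both controls from that instant on would give an optimal maneuver with discontinuous controls, which is impossible. So $x>0$ on $(0,D)$. Equation A.3 gives $x<0$ at $t=2kK$, so $D<2kK$. It follows that $\omega>0$ and $y'>0$ on $(0,D)$.

Thus this extremal has its target in the closed first quadrant, and no reflection is involved when $x_f,y_f>0$. It backs up exactly when $D>kK$. There are three cases.

*If $D=kK$,* then $v=0$, $\omega=1$ and $q=1/k$ at $t=D$. Equation A.3 gives $(x_f,y_f)=(k,Y(k))$.

*If $D>kK$,* then $v<0$ at $t=D$. Equation A.3 gives $x_f<k$, while $y_f>Y(k)>Y(x_f)$.

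*If $D<kK$,* we show that $x_f<1$ implies $y_f<Y(x_f)$. Let $v_0,\omega_0,q_0>0$ be the values at $t=D$, and substitute $\omega=\omega_0\cos\sigma$. Since $q^2-\omega^2$ is constant and $q_0\ge\omega_0/x_f$ by Equation A.3,

$$v\le v_0+\omega_0\sin\sigma,\qquad q\ge\frac{\omega_0}{x_f}\sqrt{1-x_f^2\sin^2\sigma}.$$

Inserting these bounds in $I=\int_0^{\omega_0}(v/q)\,d\omega$, and using Equation A.3 again, gives

$$v_0(x_f^2+y_f^2)+\omega_0y_f=x_fI\le v_0\,x_f\operatorname{artanh}x_f+\omega_0Y(x_f). \tag{A.4}$$

By Equations A.1 and A.2, the derivative of $k^2+Y(k)^2$ exceeds $2k/(1-k^2)$. The derivative of $k\operatorname{artanh}k$ is at most this quantity. Hence $x_f^2+Y(x_f)^2>x_f\operatorname{artanh}x_f$, and Equation A.4 rules out $y_f\ge Y(x_f)$.

The three cases lead to disjoint sets of targets. This proves Equations 9 and 10.

## Appendix B: Derivation of Equation 11

All quantities here are evaluated on $\Gamma$, and we drop the subscript $0$. Put

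$$A=\tan\alpha=ka,\quad z=\alpha^2,\quad Q=D^2-r^2,\quad N=E^2-1+m,\quad\gamma=4-\frac{16}{\pi^2}.$$

We must find $n$ with $\rho_n\ge1/c=0.93036\ldots$ and

$$G:=c^2Q+(c^2-\rho_n^{-2})\,r^2-W_n>0 .$$

Equations 10 and A.1 give

$$\frac{dQ}{dA}=\frac{2kN}b,\qquad\frac{dr}{d\alpha}=\frac{1+m(aE-1)}{b\cos\alpha}. \tag{B.1}$$

We use the tabulated values of $K$ and $E$ [12] at three parameters. The other columns are computed from them.

| $m$ | $K$ | $E$ | $b$ | $A$ | $\alpha$ | $Q$ | $kN/b$ |
|---|---|---|---|---|---|---|---|
| 0.60 | 1.949568 | 1.298428 | 0.86433 | 0.84062 | 0.6990 | 1.25651 | 1.1524 |
| 0.75 | 2.156516 | 1.211056 | 0.89590 | 1.09172 | 0.8292 | 1.84403 | 1.1761 |
| 0.90 | 2.578092 | 1.104775 | 0.94107 | 1.55301 | 0.9987 | 2.91124 | 1.1296 |

Since $dN/dm=1-aE$, Equation A.2 shows that $N$ is decreasing and concave, with $N(1)=1$. Hence $kN$ is concave in $m$. The function $b$ is convex, with $b(1)=1$. Checking the endpoints therefore gives

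$$kN\ge1.125\,b\quad(0.6\le m\le0.9),\qquad kN\ge b\quad(0.9\le m<1). \tag{B.2}$$

**The range $m\le0.75$.** We first prove

$$N(1+1.135A^2)\ge\gamma ab. \tag{B.3}$$

For $m\ge0.6$, this follows from Equation B.2 and $1+1.135A^2\ge2\sqrt{1.135}\,ka$.

For $m\le0.6$, put

$$\hat a=\frac{4a}\pi=1+\frac{3m}8+\frac{15m^2}{64}+\frac{175m^3}{1024}+\cdots,\qquad\hat b=\frac{4b}\pi=1+\frac m8+\frac{3m^2}{64}+\cdots .$$

These series, and that of $1-2E/\pi$, have nonnegative coefficients. Each remainder, divided by its leading power of $m$, is therefore at most its value at $m=0.6$. This gives

$$\hat a\hat b\le1+0.5m+0.329m^2+0.475m^3,\qquad\frac{2E}\pi\ge1-0.25m-0.065m^2 .$$

The second bound and the series for $\hat a$ yield

$$\frac N{N(0)}\ge1-0.16m-0.114m^2+0.054m^3,$$

$$1+1.135A^2\ge1+0.7m+0.525m^2+0.426m^3+0.362m^4 .$$

On $[0,0.6]$ the product of these two bounds is at least $1+0.54m+0.299m^2+0.316m^3+0.218m^4$. It exceeds $\hat a\hat b$ by at least

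$$m\,(0.04-0.03m-0.159m^2+0.218m^3).$$

This is nonnegative because $0.159m^2-0.218m^3\le0.013$. Since $\gamma=16N(0)/\pi^2$, Equation B.3 follows.

Equations B.1 and B.3 now give

$$\frac{dQ}{d\alpha}\ge\frac{2\gamma\tan\alpha}{1+0.135\sin^2\alpha}\ge2\gamma\,(0.865\tan\alpha+0.135\sin\alpha\cos\alpha).$$

Integrate, using the bounds

$$-2\ln\cos\alpha\ge z+\frac{z^2}6+\frac{2z^3}{45}+\frac{17z^4}{1260},\qquad\sin^2\alpha\ge z-\frac{z^2}3+\frac{2z^3}{45}-\frac{z^4}{315}.$$

The result is

$$Q\ge\gamma z\,(1+0.099z+0.044z^2+0.011z^3). \tag{B.4}$$

By convexity, $\hat b\le1+0.221m$ on $[0,0.9]$, while $aE-1>0.233$. Equation B.1 therefore gives $dr/d\alpha\ge(4/\pi)\sec\alpha$, and so

$$r^2\ge\frac{16}{\pi^2}\,z\Big(1+\frac z3\Big). \tag{B.5}$$

Take $n=2$, so that $W_n=3z$. Since $z\le0.688$,

$$\rho_2^{-2}\le1+0.2z+0.0331z^2<c^2 .$$

Substitute this bound and Equations B.4 and B.5 into $G$. The term linear in $z$ cancels, because $4c^2-16/\pi^2=3$. The term in $z^4$ is positive. What remains is

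$$G\ge z^2(0.0317-0.0409z)>0 .$$

**The range $m>0.75$.** Here $\alpha>0.829$. Take $n=3.6z-0.5$. Then $\rho_n=1-1/14.4>1/c$, and

$$W_n=1.8\alpha^4+\alpha^2+0.3125+\frac{0.625}{7.2\alpha^2-2}.$$

It suffices to show that $c^2Q>W_n$. Equations B.1 and B.2 and the table give

$$Q\ge2.25A-0.613\quad(0.75\le m\le0.9),\qquad Q\ge2A-0.195\quad(m\ge0.9).$$

When $\alpha\le1$ the second bound implies the first, so the first holds for all $\alpha\le1$ in this range.

For $0.829\le\alpha\le1$, the tangent line of $\tan\alpha$ at $0.9$ gives

$$c^2Q\ge2.599\,\big(1.26+2.588(\alpha-0.9)\big)-0.709 .$$

This linear function exceeds $2.088$ at $\alpha=0.829$ and $3.238$ at $\alpha=1$. The convex function $W_n$ is below $2.062$ and $3.233$ at the same points. Hence $c^2Q>W_n$ on this interval.

For $\alpha=1+\delta$ with $\delta\ge0$, we have $W_n\le1.8\alpha^4+\alpha^2+0.433$. All derivatives of $\tan$ are positive on $(0,\pi/2)$, so

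$$\tan\alpha\ge1.5574+3.425\delta+5.33\delta^2+9.45\delta^3+16.4\delta^4 .$$

Together with $c^2Q\ge2.31\tan\alpha-0.226$, this yields

$$c^2Q-W_n\ge0.137-1.29\delta+14\delta^3+36\delta^4 .$$

For $\delta\le0.1$, the first two terms have a positive sum. For $\delta\ge0.1$, the convex polynomial lies above its tangent at $0.15$, which is at least $0.0089+0.141(\delta-0.15)>0$. This completes the proof of Equation 11.
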